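# The Price of 1-Bit Threshold Censoring in Multiparameter Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing each Gaussian sample by a comparison with a well-placed threshold multiplies the number of samples needed to estimate the mean by $\pi/2$. We study this factor for i.i.d. samples from a minimal $d$-parameter exponential family on the real line, allowing adaptive and oracle thresholds. If the normalized third moment of the score is $\kappa$, then half of the eigenvalues of the Fisher information matrix, measured relative to uncensored data, shrink by a factor of order at least $d+d^2/\log(2\kappa)$. This order is sharp over families with a prescribed bound on $\kappa$. When the censoring probabilities lie in $[p,1-p]$, we find the exact smallest possible loss in the worst direction. Every full family with a bounded sufficient statistic has a parameter at which the loss is at least of order $d^2$. Near that parameter, learning the distribution to small total variation error $\varepsilon$ takes at least of order $d^3/\varepsilon^2$ bits, whereas $O(d/\varepsilon^2)$ uncensored samples suffice. Under a sign-change condition, a local maximum likelihood estimator with parameter-dependent thresholds attains the cubic rate asymptotically.

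**Index Terms:** 1-bit measurements, censored data, exponential family, Fisher information, optimal thresholds, minimax lower bound.

## 1. Introduction

A comparison with a threshold is often all that is recorded about a sample. This happens in (i) *sensor networks and receivers* built from comparators; (ii) *survival studies* that inspect each subject once; and (iii) *pricing*, where a seller sees only whether an offer was accepted.

Shah, Cardone, Rush and Dytso [1] study the maximum likelihood estimator (MLE) for such data in multiparameter exponential families. They compute the censored Fisher information matrix (FIM) and note that the uncensored FIM dominates it. They also observe that the gap depends on the thresholds and can be reduced to a factor $\pi/2$ for a Gaussian mean. We ask how small the gap can be made when the sufficient statistic has dimension $d$.

### 1.1 Relevant literature

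Kipnis and Duchi [2] treat scalar location problems, including adaptive thresholds. For vector parameters, Barnes, Han and Özgür [3] bound the trace of the FIM of an arbitrary quantizer. For one bit, their bound gives a loss of order $d$, which is the correct order for discrete distributions under unrestricted 1-bit messages. It is the best bound we know of that applies to every exponential family. It does not use the fact that threshold events are nested.

Nesting is known to be costly in nonparametric problems. With current status data, a distribution function is estimated at rate $n^{-1/3}$ [4] and a twice differentiable density at rate $n^{-2/7}$ [5]. The works [6, 7] determine the number of threshold queries needed to estimate an unrestricted distribution function on a finite set. These results suggest a squared error of $d^3/n$ for a histogram with $d$ equal bins, and we claim no novelty for that case. A general exponential family need not contain the localized perturbations available in those models, and our lower bounds do not require them.

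### 1.2 Contributions and outline

1. Section 2 defines the price of censoring.
2. Section 3.1 gives its smallest possible order under a third-moment bound (Theorem 1). It also gives the exact minimum when the censoring probabilities are bounded away from 0 and 1 (Theorem 2), and a quadratic price at some parameter of every full family with bounded statistic (Theorem 3).
3. Section 3.2 gives finite-sample lower bounds for all adaptive procedures (Theorem 4) and an asymptotic upper bound for a local MLE (Proposition 2).
4. Section 4 treats categorical and polynomial families. The former supply the extremal examples.

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for an $L^q$ norm, and $\mathrm{TV}$ for total variation distance. The letters $c,C,C_1$ denote positive universal constants, independent of $d$ and of the family. The values of $c$ and $C$ may change between occurrences.

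## 2. Problem Formulation

Let $X_1,\dots,X_n$ be i.i.d. with law
$$
P_\theta(dx)=\exp\big(\langle\theta,T(x)\rangle-\phi(\theta)\big)\,\nu(dx),\qquad x\in\mathbb R .
$$
The statistic $T:\mathbb R\to\mathbb R^d$ is measurable and does not lie $\nu$-almost everywhere in an affine hyperplane. The family is full: $\Theta$ is the interior of $\{\phi<\infty\}$, assumed nonempty. This is the model of [1] with identity design matrices.

The bit $B_i$ records whether $X_i\le\tau_i$. The threshold $\tau_i$ may depend on $B_1,\dots,B_{i-1}$ and on an independent random seed known to the estimator.

Fix $\theta\in\Theta$, let $F$ be the distribution function of $X\sim P_\theta$, and put
$$
\mathbf I=\operatorname{Cov}(T(X)),\qquad Y=\mathbf I^{-1/2}\big(T(X)-\mathbb ET(X)\big),\qquad \kappa=\frac{\mathbb E\|Y\|^3}{d^{3/2}} .
$$
Thus $1\le\kappa<\infty$, and $\kappa$ is an affine-invariant version of the third moment in [1, Theorem 1].

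By [1, Proposition 1] and the chain rule for Fisher information, the FIM of the censored data is $\mathbf J_n=n\,\mathbf I^{1/2}M(\xi)\mathbf I^{1/2}$, where
$$
M(\xi)=\int g(t)g(t)^{\mathsf T}\xi(dt),\qquad g(t)=\frac{\mathbb E[Y\,1\{X\le t\}]}{\sqrt{F(t)(1-F(t))}} .
$$
Here $g(t)=0$ if $F(t)\in\{0,1\}$. The *design* $\xi$ is the average of the laws of $\tau_1,\dots,\tau_n$ under $\theta$.

Let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $M(\xi)$. We define the *price of censoring* as
$$
\Pi(\theta)=\inf_\xi\,1/\rho_d ,
$$
where $\xi$ ranges over all probability measures and may depend on $\theta$. This is the factor by which the sample size must grow for the censored FIM to dominate the uncensored one. For a Gaussian mean, $\Pi=\pi/2$.

## 3. Main Results

### 3.1 Fisher information

The trace bound $\sum_j\rho_j\le1$ gives $\Pi\ge d$. Nesting costs a further factor of order $d$ unless $\kappa$ is large.

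**Theorem 1.** *(a) For every family, parameter, design and integer $k\ge1$,*
$$
\sum_{j>3k}\rho_j\le\max\Big\{\frac{2\log(2\kappa)}{k},\ \frac{5d}{k^2}\Big\}. \tag{1}
$$
*Moreover,*
$$
\frac1{\rho_j}\ge c\Big(d+\frac{d^2}{\log(2\kappa)}\Big)\qquad\text{for all } j\ge d/2. \tag{2}
$$
*(b) For every $d\ge2$ and $K\ge3$, some family and parameter satisfy $\kappa\le K$ and $\Pi\le d+2d^2/\log K$.*

*Proof.* See Appendix A for (a) and Section 4.1 for (b). ∎

A price of order $d$ is therefore possible, but it requires $\log(2\kappa)$ to be at least of order $d$.

In practice one often avoids thresholds whose bit is almost constant. Under that restriction the optimum can be found exactly.

**Theorem 2.** *Let $d\ge2$, $0<p<1/2$ and $\ell=\log\frac{1-p}{p}$. If $\xi$ uses only thresholds with $p\le F(t)\le1-p$, then for $2\le j\le d$,*
$$
\frac1{\rho_j}\ \ge\ \mu_j:=1+(j-1)\coth\frac{\ell}{2(j-1)} .
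$$
*For every such $d$ and $p$, some family, parameter and design of this kind satisfy $1/\rho_d=\mu_d$.*

*Proof.* See Appendix B for the inequality and Section 4.1 for equality. ∎

For $p=0.05$, the lower bounds on $1/\rho_d$ compare as follows.

| $d$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| Trace bound | 2 | 5 | 10 | 20 |
| Theorem 2 (rounded down) | 2.1 | 12.3 | 56.5 | 246 |

One might hope to avoid the quadratic price with a family whose $\kappa$ is large at every parameter. This is impossible when $T$ is bounded, however large the bound is.

**Theorem 3.** *If $T$ is bounded, there is $\theta_*\in\Theta=\mathbb R^d$ at which $\kappa\le C$. At $\theta_*$, every design has $\rho_j\le C/d^2$ for all $j\ge d/2$. In particular, $\Pi(\theta_*)\ge cd^2$.*

*Proof.* See Appendix C. ∎

### 3.2 Finite-sample bounds and the MLE

The loss also appears in finite samples and for arbitrary estimators. The key is the following version of Fano's inequality, in which the usual $\log N$ is cubed. It needs no exponential-family structure.

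**Proposition 1.** *Let $N\ge16$ and $0<a\le1/2$. Let $P,Q_1,\dots,Q_N$ be distributions on $\mathbb R$ with $Q_j\ll P$ and $\|dQ_j/dP-1\|_{L^3(P)}\le a$. Suppose that a procedure using $n$ adaptive threshold bits outputs $j$ with probability at least $3/4$ under each $Q_j$. Then*
$$
n\ge c\,(\log N)^3/a^2 .
$$

*Proof.* See Appendix D. ∎

Call a procedure *$\varepsilon$-accurate on $S\subset\Theta$* if, under each $\eta\in S$, its output $\hat P$ satisfies $\mathrm{TV}(\hat P,P_\eta)\le\varepsilon$ with probability at least $3/4$. The procedure may depend on $S$ and $\varepsilon$.

**Theorem 4.** *(a) For every family, every $\theta\in\Theta$ and every neighborhood $S$ of $\theta$, there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $\varepsilon$-accuracy on $S$ requires*
$$
n\ge c\,\kappa^{-8/3}\,d^3/\varepsilon^2 .
$$
*(b) Let $T$ be bounded, and let $\theta_*$ be the parameter constructed for Theorem 3. For every $0<\varepsilon\le c$, $\varepsilon$-accuracy on $\{\eta:\mathrm{TV}(P_\eta,P_{\theta_*})\le C\varepsilon\}$ requires*
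$$
n\ge c\,d^3/\varepsilon^2 .
$$

*Proof.* See Appendix E. ∎

With uncensored data, $Cd/\varepsilon^2$ samples suffice on all of $\Theta$. Indeed, the sets on which one density exceeds another are half-spaces in $T$, so the minimum distance estimate applies with VC dimension at most $d+1$ [8].

The cubic rate is attained in a broad class. We say that the *sign-change condition* holds if, on a fixed set of full $\nu$-measure, every function $a+\langle v,T(x)\rangle$ changes sign at most $d$ times. Gaussian, Poisson, categorical and degree-$d$ polynomial families satisfy it.

**Proposition 2.** *Under the sign-change condition, every $\theta\in\Theta$ admits a finitely supported design and a closed ball centered at $\theta$ with the following property. If the thresholds are drawn independently from the design and $\hat\theta_n$ is the MLE over the ball, then under $\theta$,*
$$
\sqrt n\,\mathrm{TV}(P_{\hat\theta_n},P_\theta)\to R\ \text{ in distribution},\qquad \mathbb ER\le\sqrt{\pi d}\,(d+1).
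$$

*Proof.* See Appendix F. ∎

The ball is used because a nonsingular FIM ensures only local identifiability.

## 4. Examples

### 4.1 Example 1: Categorical distribution

Let $X\in\{0,\dots,d\}$ with $d\ge2$, let $T(x)=(1\{x=i\})_{i=1}^d$, and use the thresholds $t_i=i-\frac12$ for $1\le i\le d$.

*Equality in Theorem 2.* Write $z(u)=\frac12\log\frac u{1-u}$. Choose the probabilities so that the numbers $z(F(t_i))$ run from $-\ell/2$ to $\ell/2$ in equal steps $s=\ell/(d-1)$. Put $r=e^{-s}$.

The coordinates of $Y$ form an orthonormal basis of the centered functions of $X$. Hence $\langle g(t_i),g(t_k)\rangle$ is the correlation of $1\{X\le t_i\}$ and $1\{X\le t_k\}$, which is $\Gamma_{ik}=r^{|i-k|}$.

The matrix $(1-r^2)\Gamma^{-1}$ is tridiagonal, with diagonal $(1,1+r^2,\dots,1+r^2,1)$ and adjacent entries $-r$. The absolute row sums of $\Gamma^{-1}$ are therefore $\frac12(1+\coth\frac s2)$ in the first and last rows, and $\coth\frac s2$ in the others. Their total is $\mu_d$.

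Give $t_i$ a weight equal to the $i$-th absolute row sum divided by $\mu_d$, and let $W$ be the diagonal matrix of these weights. Then $M(\xi)$ has the same eigenvalues as $\Gamma W$. Every absolute row sum of $W^{-1}\Gamma^{-1}$ equals $\mu_d$, so $1/\rho_d\le\mu_d$. Appendix B gives the reverse inequality.

*Proof of Theorem 1(b).* Take $\ell=\log K\ge1$, so that $p=1/(1+K)$. Since $\coth x\le1+1/x$, we have $\Pi\le\mu_d\le d+2d^2/\log K$.

The two end symbols have probability $p$. On $[p,1-p]$ we have $du/dz=2u(1-u)\ge p$, so every other symbol has probability at least $ps$. Thus all probabilities are at least $1/(2Kd)$. On $\{X=x\}$,
$$
\|Y\|^2=\frac1{\Pr(X=x)}-1\le2Kd .
$$
Since $\mathbb E\|Y\|^2=d$, it follows that $\kappa\le\sqrt{2K}\le K$. ∎

*Sharpness of Theorem 4(b).* Use each $t_i$ exactly $m$ times and estimate $F(t_i)$ by the observed frequency (compare [6]). Successive differences estimate the probability vector with expected $\ell_1$ error at most $d/\sqrt m$. The nearest probability vector in $\ell_1$ then has expected total variation error at most $d/\sqrt m$. By Markov's inequality, $n=d\lceil16d^2/\varepsilon^2\rceil$ bits give $\varepsilon$-accuracy on all of $\Theta$.

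### 4.2 Example 2: Polynomial log-densities

Let $\nu$ be Lebesgue measure on $[0,1]$, and let $T=(L_1,\dots,L_d)$ consist of the orthonormal shifted Legendre polynomials. Take $\theta=0$, so that $Y=T(X)$.

The equation $(u(1-u)L_j')'=-j(j+1)L_j$ gives
$$
g_j(u)=-\frac{\sqrt{u(1-u)}\,L_j'(u)}{j(j+1)} .
$$
For uniformly distributed thresholds, integration by parts shows that $M$ is diagonal with $\rho_j=1/(j(j+1))$. These are the Anderson–Darling eigenvalues [9], and they give $\Pi(0)\le d(d+1)$.

Bernstein's inequality [10, Theorem 7.3.3] gives $L_j(u)^2\le C/\sqrt{u(1-u)}$, so $\kappa\le C$. By Theorem 1, no choice of thresholds improves on $d(d+1)$ by more than a universal factor. Theorem 4(a) and Proposition 2 give lower and asymptotic upper bounds of the same order $\sqrt{d^3/n}$ for the total variation error.

## 5. Conclusion

For i.i.d. samples with $\kappa\le K$, where $K\ge3$, the smallest possible price of threshold censoring has order $d+d^2/\log K$. Every full family with bounded statistic pays at least a quadratic price at some parameter, and adaptivity does not remove it.

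These results concern the dimension of the sufficient statistic. They do not apply to the number of regression coefficients: Gaussian regression with known variance has oracle price $\pi/2$ for any number of them.

Boundedness cannot be dropped from the first assertion of Theorem 3, since a gamma family with known shape $a$ has $\kappa\ge2/\sqrt a$ everywhere. We leave open whether $\sup_\theta\Pi(\theta)\ge cd^2$ holds for all families with unbounded statistic for which $\{\phi<\infty\}$ is open.

## Appendix A. Proof of Theorem 1(a)

Represent $X$ as $F^{-1}(U)$, with $U$ uniform on $(0,1)$. Then $\{X\le t\}=\{U\le F(t)\}$, even when $F$ has jumps. Let $y(u)$ be the value of $Y$ at $U=u$, and define
$$
G(u)=\int_0^uy,\qquad e_u=\frac{1_{(0,u]}-u}{\sqrt{u(1-u)}},\qquad g_u=\int_0^1y\,e_u=\frac{G(u)}{\sqrt{u(1-u)}} .
$$
Then $G(0)=G(1)=0$, and $g(t)=g_{F(t)}$ when $0<F(t)<1$. With $z(u)=\frac12\log\frac u{1-u}$, direct calculation gives
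$$
\langle e_u,e_{u'}\rangle=e^{-|z(u)-z(u')|}.
$$
The coordinates of $y$ are orthonormal, so Bessel's inequality gives $\|g_u\|\le1$. Hence $\sum_j\rho_j\le1$. Applied to $e_u-\langle e_u,e_{u'}\rangle e_{u'}$, it also gives
$$
\operatorname{dist}(g_u,\mathbb Rg_{u'})^2\le1-e^{-2|z(u)-z(u')|}\le2|z(u)-z(u')|. \tag{3}
$$

We construct a subspace $E$ of dimension at most $3k$ that is close to every $g_u$. Set $L=\log(2\kappa)$ and $p=1/(1+4\kappa^2)\le1/5$, so that $z(p)=-L$.

*Central thresholds.* Divide $[-L,L]$ into $k$ equal intervals. For each midpoint $z(u')$, put $G(u')$ in $E$. By (3), $\operatorname{dist}(g_u,E)^2\le2L/k$ for $p\le u\le1-p$.

*Tail thresholds.* Let $\omega(u)=\|y(u)\|/\sqrt{u(1-u)}$. By Hölder's inequality,
$$
\int_0^p\omega\le\frac{\kappa^{1/3}\sqrt d}{\sqrt{1-p}}\Big(\int_0^pu^{-3/4}du\Big)^{2/3}
=\frac{\kappa^{1/3}\sqrt d\;4^{2/3}p^{1/6}}{\sqrt{1-p}}\le\sqrt{5d}.
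$$
Divide $[0,p]$ into $k$ intervals of equal $\omega$-integral, and put $G(a)$ in $E$ for each left endpoint $a$. The function $u(1-u)$ increases on $[0,p]$. So, for $u$ in the interval starting at $a$,
$$
\operatorname{dist}(g_u,E)\le\frac{\|G(u)-G(a)\|}{\sqrt{u(1-u)}}\le\int_a^u\omega\le\frac{\sqrt{5d}}k .
$$
Treat $[1-p,1]$ symmetrically, using $k$ more vectors.

By Ky Fan's principle, $\sum_{j>3k}\rho_j\le\int\operatorname{dist}(g(t),E)^2\,\xi(dt)$. This proves (1).

Now let $j\ge d/2$. The trace bound gives $\rho_j\le2/d$, which proves (2) when $d<8$. For $d\ge8$, take $k=\lfloor d/8\rfloor$. Then $j\ge4k$, so $k\rho_j\le\sum_{i>3k}\rho_i$, and (1) gives $\rho_j\le C\log(2\kappa)/d^2$. The two bounds together give (2). ∎

## Appendix B. Proof of the inequality in Theorem 2

The argument is in the spirit of Krein's extremal problem for the eigenvalues of a string [11]. We keep the notation of Appendix A.

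Let $\zeta$ be the law of $z(F(\tau))$ for $\tau\sim\xi$. Then $M=\int g_{u(z)}g_{u(z)}^{\mathsf T}\,\zeta(dz)$, where $u(z)=(1+\tanh z)/2$. We prove the bound for every probability measure $\zeta$ on $[-\ell/2,\ell/2]$. The integrand is continuous, so by weak approximation we may assume that $\zeta$ has a positive density.

*Step 1: a bound for any choice of nodes.* Choose between 1 and $j-1$ nodes $z_i\in(-\ell/2,\ell/2]$. They cut $[-\ell/2,\ell/2]$ into *pieces*, and the points $u(z_i)$ cut $(0,1)$ into corresponding *cells*. The last piece is a single point if $\ell/2$ is a node.

Let $v$ be a unit vector orthogonal to every $G(u(z_i))$, and let $f=\langle v,y\rangle$. Then $\int f^2=1$, and $f$ integrates to zero on each cell. For $u$ in a cell $(a,b)$, the Cauchy–Schwarz inequality gives
$$
\langle v,g_u\rangle^2=\frac1{u(1-u)}\Big(\int_a^b\Big(1_{(a,u]}-\frac{u-a}{b-a}\Big)f\Big)^2
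\le\frac{(u-a)(b-u)}{(b-a)\,u(1-u)}\int_a^bf^2 .
$$
For an inner cell, the last coefficient equals
$$
\frac{2\sinh(z(u)-z(a))\,\sinh(z(b)-z(u))}{\sinh(z(b)-z(a))}.
$$
For the first cell it equals $1-e^{-2(z(b)-z(u))}$, and the last cell is symmetric. On a piece of length $l$, the coefficient is therefore at most
$$
w=\begin{cases}\tanh(l/2)&\text{for an inner piece},\\[2pt] 1-e^{-2l}=2/(1+\coth l)&\text{for the first or last piece}.\end{cases}
$$
Let $m_i$ be the $\zeta$-mass of piece $i$ and $w_i$ its value of $w$. Summing over cells gives $v^{\mathsf T}Mv\le\max_im_iw_i$. By the Courant–Fischer theorem, $\rho_j\le\max_im_iw_i$.

*Step 2: choosing the nodes.* Move from left to right, placing a node when the current piece reaches $m_iw_i=1/\mu_j$. If we reach $\ell/2$ while placing one of the first $j-1$ nodes, put that node at $\ell/2$ and stop. All products are then at most $1/\mu_j$.

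Otherwise there are $j$ pieces with positive lengths $l_0,\dots,l_{j-1}$ summing to $\ell$, and $\mu_jm_i=1/w_i$ for $i\le j-2$. By convexity of $\coth$,
$$
\sum_{i=0}^{j-1}\frac1{w_i}=1+\tfrac12\coth l_0+\tfrac12\coth l_{j-1}+\sum_{i=1}^{j-2}\coth\frac{l_i}2\ \ge\ \mu_j=\mu_j\sum_{i=0}^{j-1}m_i .
$$
Hence $m_{j-1}w_{j-1}\le1/\mu_j$ as well. ∎

## Appendix C. Proof of Theorem 3

We choose the parameter whose Kullback–Leibler neighborhood has the smallest weighted volume. The idea of deriving a covariance inequality from the second variation of a Laplace transform comes from Klartag's work on minimizers of the Mahler volume [12].

**Lemma 1.** *If $T$ is bounded, there is a parameter $\theta_*$ at which the following holds. Put $\Lambda(v)=\log\mathbb Ee^{\langle v,Y\rangle}$, and let $V$ have density proportional to $e^{-d\Lambda(v)}$. Then $\mathbb EV=0$ and $\Sigma:=\operatorname{Cov}(V)\succeq\mathrm{Id}/d$.*

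*Proof.* Let $\Omega$ be the interior of the convex hull of the support of $T(X)$. It is bounded, and $\nabla\phi:\mathbb R^d\to\Omega$ is a diffeomorphism [13, Theorem 3.6]. Its inverse is $\nabla\psi$, where $\psi$ is the Legendre transform of $\phi$. For $m\in\Omega$, define
$$
Z(m)=\int_{\mathbb R^d}\exp\big(-d\,[\phi(\eta)-\langle m,\eta\rangle+\psi(m)]\big)\,d\eta .
$$
The bracket is convex in $\eta$ with a unique minimizer, so it grows at least linearly. Thus $Z$ is finite. It is also smooth, being a Laplace transform times a smooth function.

We claim that $Z(m)\to\infty$ as $\delta=\operatorname{dist}(m,\partial\Omega)\to0$. A supporting hyperplane at a nearest boundary point gives a unit vector $e$ with $\langle e,T-m\rangle\le\delta$ almost surely. At $\eta=\nabla\psi(m)+w$, the bracket equals
$$
\log\mathbb E_{\nabla\psi(m)}e^{\langle w,T-m\rangle}.
$$
This is at most 2 when $w=se+w'$ with $0\le s\le1/\delta$, $w'\perp e$ and $\|w'\|\le1/\operatorname{diam}\Omega$. The volume of this cylinder tends to infinity, which proves the claim.

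Hence $Z$ has a minimizer $m_*\in\Omega$. Put $\theta_*=\nabla\psi(m_*)$, and let $\eta$ be random with density proportional to the integrand at $m_*$. The first- and second-order conditions for $\log Z$ read
$$
\mathbb E\eta=\theta_*,\qquad d^2\operatorname{Cov}(\eta)\succeq d\,\nabla^2\psi(m_*)=d\,\mathbf I^{-1}.
$$
The vector $V=\mathbf I^{1/2}(\eta-\theta_*)$ has the stated density, mean and covariance. ∎

We use three facts about a centered log-concave real variable with standard deviation $\sigma>0$ [14, Lemmas 5.4 and 5.5, Theorem 5.22]. It is nonnegative with probability at least $1/e$. Its density is at most $1/\sigma$. Its sixth moment is at most $C\sigma^6$.

Convexity and $\Lambda(0)=0$ give $\Lambda(v/2)\le\Lambda(v)/2$. By a change of variables, $\mathbb Ee^{d\Lambda(V)/2}\le2^d$. Markov's inequality then gives
$$
\Pr(\Lambda(V)>6)\le(2e^{-3})^d<1/10. \tag{4}
$$
For fixed $y\ne0$, the variable $\langle V,y\rangle$ is centered and log-concave, with standard deviation $\sigma(y)=(y^{\mathsf T}\Sigma y)^{1/2}$. Therefore
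$$
\Pr\big(\langle V,y\rangle\ge\sigma(y)/10,\ \Lambda(V)\le6\big)\ge\frac1e-\frac1{10}-\frac1{10}>\frac16 .
$$
The same bound holds at $y=0$ by (4). Take $Y$ independent of $V$ and integrate over it:
$$
\mathbb Ee^{\sigma(Y)/10}\le6\,\mathbb E\big[e^{\langle V,Y\rangle}1\{\Lambda(V)\le6\}\big]
=6\,\mathbb E\big[e^{\Lambda(V)}1\{\Lambda(V)\le6\}\big]\le6e^6 . \tag{5}
$$
By Lemma 1, $\sigma(Y)\ge\|Y\|/\sqrt d$, so (5) gives $\kappa\le C$. The remaining assertions follow from (2). ∎

## Appendix D. Proof of Proposition 1

We find $\sqrt N$ hypotheses that look almost the same through every threshold. We then combine this covering argument with Fano's inequality, in the manner of Yang and Barron [15].

We use the following consequence of the entropy bound of Birman and Solomyak [16]. For all $R,\delta>0$, the absolutely continuous functions $A$ on $[0,1]$ with $A(0)=0$ and $\|A'\|_{9/8}\le R$ can be partitioned into at most $e^{CR/\delta}$ sets of diameter at most $\delta$ in the uniform norm.

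*Step 1: a Sobolev bound.* Let $F$ and $F_j$ be the distribution functions of $P$ and $Q_j$. Fix $j$ and put
$$
q(u)=\frac{dQ_j}{dP}(F^{-1}(u)),\qquad H(u)=\int_0^uq,\qquad A(u)=\sqrt{H(u)}-\sqrt u .
$$
Then $F_j=H\circ F$, and Hölder's inequality gives $|H(u)-u|\le au^{2/3}$. The function $\sqrt H$ is continuous, monotone, and locally absolutely continuous where $H>0$. Hence $A$ is absolutely continuous. We show that $\|A'\|_{9/8}\le Ca$.

Let $u_0=(2a)^3\le1$. For $u\ge u_0$, the quantity $w=\sqrt{H(u)/u}$ satisfies $|w-1|\le|w^2-1|\le au^{-1/3}\le\frac12$. Therefore
$$
|A'(u)|=\frac{|q(u)-w|}{2w\sqrt u}\le|q(u)-1|\,u^{-1/2}+au^{-5/6}.
$$
The $L^{9/8}$ norm of the right side is at most $a\|u^{-1/2}\|_{9/5}+a\|u^{-5/6}\|_{9/8}\le Ca$.

On $(0,u_0)$, we interpret the integrands below as zero where $H=0$. Since $H(u_0)\le12a^3$ and $\|q\|_3\le3/2$, Hölder's inequality gives
$$
\int_0^{u_0}\Big(\frac q{\sqrt H}\Big)^{9/8}\le\Big(\int_0^{u_0}qH^{-3/5}\Big)^{15/16}\Big(\int_0^1q^3\Big)^{1/16}\le C\,H(u_0)^{3/8}\le Ca^{9/8}.
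$$
The same calculation with $q=1$ handles the term $\sqrt u$. This proves the bound on $A'$. By reflection, it also holds for $\sqrt{1-H(u)}-\sqrt{1-u}$.

*Step 2: many hypotheses are close.* Apply the entropy bound to both functions. This partitions the hypotheses into at most $e^{C_1a/\delta}$ groups, such that any $j,k$ in the same group satisfy
$$
\big|\sqrt{F_j(t)}-\sqrt{F_k(t)}\big|\le\delta,\qquad\big|\sqrt{1-F_j(t)}-\sqrt{1-F_k(t)}\big|\le\delta\qquad\text{for all }t. \tag{6}
$$
Take $\delta=2C_1a/\log N$. Then some group $\mathcal G$ has at least $\sqrt N$ members.

*Step 3: each bit is uninformative within $\mathcal G$.* We construct $r(t)$ such that
$$
\mathrm{KL}\big(\mathrm{Ber}(F_j(t))\,\|\,\mathrm{Ber}(r(t))\big)\le48\delta^2\qquad\text{for all } j\in\mathcal G \text{ and all } t. \tag{7}
$$
If $\delta>1$, take $r=1/2$. Otherwise fix $k\in\mathcal G$, write $f=F_k(t)$, and take $r=(f+\delta^2)/(1+2\delta^2)$. By symmetry we may assume $f\le1/2$.

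By (6), $|F_j(t)-f|\le\delta(2\sqrt f+\delta)$. Also $|r-f|\le\delta^2$ and $r\le1/2$. Hence
$$
(F_j(t)-r)^2\le8\delta^2(f+\delta^2),\qquad r(1-r)\ge(f+\delta^2)/6 .
$$
Bounding KL by the $\chi^2$ divergence gives (7).

*Step 4: Fano's inequality.* Let the index be uniform on $\mathcal G$. As a reference law, run the same procedure while answering each query $t$ with a fresh $\mathrm{Ber}(r(t))$ bit. By (7) and the chain rule, the joint law of the seed and the bits under each $j\in\mathcal G$ has divergence at most $48n\delta^2$ from the reference law. This also bounds their mutual information with the index. Since $N\ge16$, Fano's inequality gives
$$
48n\delta^2\ge\tfrac34\log|\mathcal G|-\log2\ge\tfrac18\log N .
$$
Substituting the value of $\delta$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Work at $\theta$ for (a) and at $\theta=\theta_*$ for (b). Write $Y_v=\langle v,Y\rangle$. The density of $P_{\theta+\mathbf I^{-1/2}v}$ with respect to $P_\theta$ is $q_v=e^{Y_v}/\mathbb Ee^{Y_v}$.

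*Step 1: reduction to a packing.* Suppose that there are $16^d$ vectors $v$, at mutual distances at least $r$, each satisfying
$$
\|Y_v\|_3\le b,\qquad\|q_{sv}-1-sY_v\|_3\le Ds^2\quad\text{for }0<s\le s_0 . \tag{8}
$$
For two of them, let $\Delta=Y_v-Y_{v'}$. Then
$$
r^4\le(\mathbb E\Delta^2)^2\le\mathbb E|\Delta|\;\mathbb E|\Delta|^3 ,
$$
so $\mathbb E|\Delta|\ge\gamma:=r^4/(2b)^3$. Note that $\gamma\le2b$.

Take $s=9\varepsilon/\gamma$, and suppose that $s\le\min\{s_0,\gamma/(4D),1/(4b)\}$. By (8), the laws with densities $q_{sv}$ are at mutual total variation distances at least
$$
\tfrac12(s\gamma-2Ds^2)\ge s\gamma/4>2\varepsilon .
$$
They also satisfy $\|q_{sv}-1\|_3\le2sb\le1/2$. A procedure that is $\varepsilon$-accurate on these laws identifies the true one with probability at least $3/4$. Proposition 1, with $a=2sb$, gives
$$
n\ge c\,(r/b)^8\,d^3/\varepsilon^2 . \tag{9}
$$

*Step 2: obtaining a packing.* Suppose that a random vector has density at most $(C\sqrt d)^d$. A ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$. For a small universal $r$, each such ball therefore has probability at most $32^{-d}$. By greedy selection, any set of probability at least $1/2$ contains $16^d$ points at mutual distances at least $r$.

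*Step 3: part (a).* Let $V\sim\mathcal N(0,\mathrm{Id}/d)$, which satisfies the density bound of Step 2. We have $\mathbb E_V\|Y_V\|_3^3=\sqrt{8/\pi}\,\kappa\le2\kappa$. So the set $\{v:\|Y_v\|_3^3\le4\kappa\}$ has probability at least $1/2$, and Step 2 gives a packing with $b=(4\kappa)^{1/3}$.

The packing is finite and $Y$ has exponential moments near zero. Taylor's theorem therefore gives (8) for some $D$ and $s_0$. For small $\varepsilon$, the condition on $s$ holds and all the parameters lie in $S$. Now (9) proves (a).

*Step 4: part (b).* Let $V$ be as in Lemma 1. We use the slicing theorem of Klartag and Lehec, which builds on a bound of Guan. In the form [17, (5) and (6)], it says that every centered log-concave density $f$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies
$$
f(0)\sqrt{\det\Sigma}\le C^d .
$$
The density of $V$ is largest at 0, because $\Lambda\ge0=\Lambda(0)$. Since $\Sigma\succeq\mathrm{Id}/d$, this density is at most $(C\sqrt d)^d$.

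By the sixth-moment bound for log-concave variables and (5),
$$
\mathbb E_V\|Y_V\|_6^6\le C\,\mathbb E\sigma(Y)^6\le C .
$$
Together with (4), this gives a universal $b$ for which $\{v:\Lambda(v)\le6,\ \|Y_v\|_6\le b\}$ has probability at least $1/2$. Choose the packing in this set.

For such $v$ and $0<s\le1/6$, put $R=e^{sY_v}-1-sY_v$. Then $0\le R\le s^2Y_v^2e^{s\max(Y_v,0)}$, so $R^3\le s^6(Y_v^6+Ce^{Y_v})$. Hence $\|R\|_3\le Cs^2$. Since
$$
q_{sv}-1-sY_v=\frac{R-(1+sY_v)\,\mathbb ER}{1+\mathbb ER},
$$
condition (8) holds with universal $b$, $D$ and $s_0$.

Step 1 therefore applies for all $\varepsilon\le c$. All the laws used lie within total variation distance $sb\le C\varepsilon$ of $P_{\theta_*}$. Now (9) proves (b). ∎

## Appendix F. Proof of Proposition 2

*Step 1: the design.* Use the notation of Appendix A, and let $\mathcal S=\{G(F(t)):t\in\mathbb R\}$. The curve $G$ is continuous, and it is affine across each jump of $F$. It therefore lies in the closed convex hull of $\mathcal S$. Since $\int yy^{\mathsf T}=\mathrm{Id}$, the bounded set $\mathcal S$ spans $\mathbb R^d$.

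The Kiefer–Wolfowitz theorem [18] gives a finitely supported probability measure on $\overline{\mathcal S}$ whose second-moment matrix $A_0$ satisfies $x^{\mathsf T}A_0^{-1}x\le d$ on $\overline{\mathcal S}$. Move its support points slightly into $\mathcal S$. This gives a finitely supported design $\xi$ for which $A=\int G(F(t))G(F(t))^{\mathsf T}\xi(dt)$ satisfies
$$
G(u)^{\mathsf T}A^{-1}G(u)\le2d\qquad\text{for all }u .
$$
Thus the curve $\gamma=(2dA)^{-1/2}G$ lies in the unit ball. Also $M=M(\xi)\succeq4A$, because $F(1-F)\le1/4$.

*Step 2: the limit law.* The pairs $(\tau_i,B_i)$ are i.i.d. from a smooth model on a finite set, with nonsingular FIM. The model is therefore identifiable on a small closed ball around $\theta$. By standard likelihood theory [19, Theorems 5.7 and 5.39], the MLE over this ball satisfies
$$
\sqrt n\,\mathbf I^{1/2}(\hat\theta_n-\theta)\to Z\sim\mathcal N(0,M^{-1}).
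$$
The densities are differentiable in $L^1$ with respect to the parameter. Hence the stated limit holds with $R=\frac12\int_0^1|\langle Z,y(u)\rangle|\,du$, and
$$
\mathbb ER=\frac1{\sqrt{2\pi}}\int_0^1\|M^{-1/2}y(u)\|\,du\le\frac{\sqrt d}{2\sqrt\pi}\operatorname{length}(\gamma). \tag{10}
$$

*Step 3: the length.* We use Crofton's argument. The derivative of any function $a+\langle w,\gamma(u)\rangle$ is, almost everywhere, an affine function of $T(F^{-1}(u))$. Outside a null set, this derivative changes sign at most $d$ times. So the function itself changes sign at most $d+1$ times.

Fix $u_0<\dots<u_m$, and let $\alpha_i$ be the angle between $(1,\gamma(u_{i-1}))$ and $(1,\gamma(u_i))$. For a standard Gaussian vector $(a,w)$, the signs at $u_{i-1}$ and $u_i$ differ with probability $\alpha_i/\pi$. Hence $\sum_i\alpha_i\le\pi(d+1)$.

The two vectors have norms at most $\sqrt2$ and span a parallelogram of area at least $\|\gamma(u_i)-\gamma(u_{i-1})\|$. Thus
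$$
\|\gamma(u_i)-\gamma(u_{i-1})\|\le2\sin\alpha_i\le2\alpha_i .
$$
It follows that $\operatorname{length}(\gamma)\le2\pi(d+1)$, and (10) completes the proof. ∎
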